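# Certified uncertainty quantification for tensor completion: finite-sample validity, arbitrary missingness and optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing entrywise confidence intervals for noisy tensor completion are justified only under conditions on the unknown tensor and on the sampling mechanism. We show that these conditions can be removed from the coverage guarantee at no first-order cost in length. For a symmetric third-order tensor of known CP rank, we construct a polynomial-time interval for any tensor entry or factor entry. Its coverage is at least $1-\alpha$ in every dimension, for every such tensor and for every set of observed positions. The noise needs only independent symmetric signs.

In the fixed-rank setting of Cai, Poor and Chen, the interval has the same length as theirs up to a factor $1+o(1)$. Under i.i.d. Gaussian noise this length is optimal among all valid intervals. The length guarantee extends to unknown nonuniform sampling and, up to logarithms, to arbitrarily weak entries. Finally, assuming that noisy 3-XOR is hard, short valid intervals require $d^{3/2-o(1)}$ observations in polynomial time, even at a tensor that is easy to estimate. Without the time constraint, $d^{1+\tau}$ observations suffice for every $\tau>0$.

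## 1 Introduction

### 1.1 Noisy low-rank tensor completion

For $U\in\mathbb R^{d\times r}$ with columns $u_1,\dots,u_r$, write $T(U)=\sum_l u_l^{\otimes 3}$. Let $\mathcal E$ be the set of three-element subsets of $[d]$, where $d\ge3$. An unknown tensor $T^\star=T(U^\star)$ is observed through
$$
Y_e=T^\star_e+E_e,\qquad e\in\Omega\subseteq\mathcal E .
$$
We seek a confidence interval for $\theta(U^\star)$. The target $\theta(U)$ is either a tensor entry $T(U)_{abc}$ or a factor entry $U_{al}$. Observations with a repeated index are discarded, but $a,b,c$ need not be distinct.

### 1.2 Review: plug-in confidence intervals

Cai, Poor and Chen [CPC20] proved that the gradient descent estimator of [CLPC19] is entrywise asymptotically normal. A sandwich variance estimate then gives intervals of Cramér–Rao length under i.i.d. Gaussian noise.

Their coverage theorem requires incoherent and nearly orthogonal factors, comparable sub-Gaussian noise levels, a sufficiently strong signal, and about $d^{3/2}$ uniformly sampled entries. The target entry must also not be too weak. They list weak entries, heterogeneous missingness, and general ranks and condition numbers as open problems.

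### 1.3 Uncertainty quantification that checks its own assumptions

A user who is given such an interval does not know whether these conditions hold, and local diagnostics cannot settle the matter. Take a balanced vector $x\in\{\pm1\}^d$, and suppose that only positions with $x_ix_jx_k=1$ are ever observed. The all-ones tensor then fits the data up to pure noise, and its information matrix is well conditioned. Yet $x^{\otimes3}$ generates exactly the same data, and the two tensors differ in half of their entries.

A valid interval must therefore exclude distant explanations of the data, including spiky and ill-conditioned ones. Can this be done in polynomial time, and without lengthening the interval when the usual conditions do hold?

### 1.4 Main contributions and insights

1. *Validity without regularity conditions.* Theorem 1 gives finite-sample coverage for every $U^\star$ and every $\Omega$. It assumes nothing about incoherence, conditioning, signal strength, sample size, noise variances or noise tails.

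2. *No loss in length.* On regular instances with about $d^{3/2}$ observations, the same interval has the sandwich length (Theorem 2). The sampling probabilities may be unequal and unknown, and the factors need not be nearly orthogonal. Theorem 3 shows that this length is optimal under i.i.d. Gaussian noise.

3. *A computational barrier specific to inference.* Under unknown missingness, the exponent $3/2$ remains necessary even when the true tensor is offered as a starting point (Theorem 4, conditional on noisy 3-XOR).

The main idea is that the difference of two arbitrary low-rank tensors can be shrunk to an incoherent tensor by rescaling a few slices. Shrinking preserves signs, and a clipped residual is monotone in the error. A semidefinite certificate for incoherent tensors therefore controls most rows of *every* low-rank alternative. An expansion argument then eliminates the remaining rows.

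### 1.5 Notation

Rows of $U$ are written $x_i$, and $\varphi_{jk}=x_j\odot x_k$ is their entrywise product. Stars and hats refer to $U^\star$ and $\hat U$. We write $|x|$ for the Euclidean norm of a row, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $s_r$ for the $r$-th singular value. For $y\in\mathbb R^d$, put $\operatorname{rms}(y)=\|y\|_2/\sqrt d$. Inequalities between vectors are entrywise, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

An array $A\in\mathbb R^{\mathcal E}$ is also viewed as a symmetric tensor that vanishes at repeated indices. Arrays on subsets of $\mathcal E$ are extended by zero. We put
$$
\langle A,F\rangle=\sum_{e\in\mathcal E}A_eF_e,\qquad A(a,b,c)=\sum_{i,j,k}A_{ijk}a_ib_jc_k .
$$
In a set of triples, the degree of $i$ counts the triples containing $i$. The codegree of $i\ne j$ counts those containing both.

## 2 Models and assumptions

The rank $r$ is given. Coverage uses one further assumption.

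**Assumption 1 (Random signs).** One can write $E_e=\varepsilon_e|E_e|$, where, conditionally on $\Omega$ and $(|E_e|)_{e\in\Omega}$, the signs $(\varepsilon_e)_{e\in\Omega}$ are independent and uniform.

The pattern and the noise magnitudes may depend on each other and on $T^\star$ in any way. Some condition beyond zero mean is needed even for a scalar mean [BS56].

The next definition is used only to describe length.

**Definition 1 (Regular instances).** An instance is *$\kappa$-regular*, with parameters $p\le1$ and $\sigma\ge d^{-\kappa}$, if the following hold.

- $r\le\kappa$, $\|U^\star\|_{2,\infty}\le\kappa$ and $s_r(U^\star)\ge\sqrt d/\kappa$.
- Each $e$ is observed independently, with an unknown probability $p_e\in[p/\kappa,p]$.
- The $E_e$ are independent of each other and of $\Omega$. They have mean zero, variances $\sigma_e^2\ge\sigma^2/\kappa$, and tails $\mathbb P(|E_e|>u)\le2e^{-u/\sigma}$.

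For a regular instance, summing over the triples $e=\{i,j,k\}\in\mathcal E$ that contain $i$, define
$$
H_i^\star=\sum p_e\varphi^\star_{jk}\varphi^{\star\top}_{jk},\qquad
V_i^\star=\sum p_e\sigma_e^2\varphi^\star_{jk}\varphi^{\star\top}_{jk},\qquad
\Sigma_i^\star=(H_i^\star)^{-1}V_i^\star(H_i^\star)^{-1}.
$$
For $h\in\mathbb R^{d\times r}$ with rows $h_i$, put $v(h)=\sum_ih_i^\top\Sigma_i^\star h_i$. Set
$$
h^\star=\nabla\theta(U^\star),\qquad v^\star=v(h^\star),\qquad \eta=\frac{\sigma}{\sqrt{pd^2}},\qquad\bar\eta=\eta\log^{2/3}d .
$$
Then $\sqrt{v^\star}\asymp\eta\|h^\star\|_F$. Under uniform sampling, $v^\star$ is $1+o(1)$ times the variance in [CPC20].

A target is *strong* if $\|h^\star\|_F/(\eta\log^{4/3}d)\to\infty$. Finally, let $g(U)=|x_a|+|x_b|+|x_c|$ for a tensor entry, and $g(U)=0$ for a factor entry.

## 3 Main results

### 3.1 A certified confidence interval

We use two norms on $\mathbb R^{\mathcal E}$:
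$$
\|A\|_\diamond=\max_{\|a\|_2,\|b\|_2,\|c\|_\infty\le1}A(a,b,c),\qquad
\|A\|_{\rm sos}=27\sqrt d\,\max_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_eA_e\xi^e .
$$
Here $\xi^e=\prod_{i\in e}\xi_i$. The maximum runs over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four in $\xi\in\mathbb R^d$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\|\xi\|_2^4\le1$. This is a semidefinite program. Polarization gives the first inequality below, and Cauchy–Schwarz gives the second:
$$
\|A\|_\diamond\le\|A\|_{\rm sos}\le27\sqrt d\,\Big(\sum_eA_e^2\Big)^{1/2}. \tag{1}
$$

**Algorithm 1.** Choose $K\ge\max(r,2)$, an integer $m\ge1$, and one of these two norms, denoted $N$. With $C_0$ a universal constant, put
$$
\epsilon=K^{-C_0m},\qquad\beta=\frac{\alpha}{4\log d},\qquad\ell=\log\frac{6dr}{\beta},\qquad z=z_{(\alpha-2\beta)/2}.
$$

*Step 1: pilot.* Using independent randomness, split $\Omega$ into a main part $S$ and a pilot part. Compute an estimate $\hat U$ from the pilot part. Appendix A gives a default choice that uses a vanishing fraction of the data.

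*Step 2: linearization.* If $S$ is empty, return $\mathbb R$. Otherwise put
$$
n=|S|,\qquad D=n/d,\qquad R=(Y-T(\hat U))_S,\qquad L=\max(1,\|R\|_\infty).
$$
Let $J\in\mathbb R^{n\times dr}$ be the Jacobian of $U\mapsto T(U)_S$ at $\hat U$, and let $H=J^\top J$. Let $P$ be the codegree matrix of $S$ divided by $D$, with zero diagonal.

*Step 3: tests.* Return $\mathbb R$ unless all of the following hold.

- **(T1)** $\|\hat U\|_{2,\infty}\le K$, $\ s_r(\hat U)\ge\sqrt d/K$, $\ H\succeq(D/K)I$, $\ P\mathbf 1\le K\mathbf 1$, and $\|P^m\|_{2,\infty}\le K/\sqrt d$.
- **(T2)** Some $q\in\mathbb R^{\mathcal E}$ with $\min_eq_e\ge n/(Kd^3)$ satisfies $N(\mathbf 1_S-q)\le\epsilon D$.
- **(T3)** $N(R)\le\epsilon D$, $\ \|J^\top R\|_{2,\infty}\le\epsilon D$, and $L\sqrt{\ell/D}\le\epsilon$.

*Step 4: interval.* Let $W=H^{-1}J^\top$ have rows $W_k$, $k\le dr$, and let $w=W^\top\nabla\theta(\hat U)$. Define
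$$
\rho=2\sqrt r\,\max_k\Big(|\langle W_k,R\rangle|+\sqrt{2\ell}\,\|W_k\odot R\|_2\Big),
$$
$$
\mathsf{rem}=5zK^2\rho\|w\|_2+\frac{\|w\|_\infty}{\beta}\big(\|R\|_\infty+5K^2\rho\big)+4K\rho^2\|w\|_1+\rho^2\big(g(\hat U)+\rho\big).
$$
With $\hat\theta=\theta(\hat U)+w^\top R$, return
$$
\mathsf{CI}=\big[\hat\theta\pm\big(z\|w\odot R\|_2+\mathsf{rem}\big)\big].
$$

Throughout, vectors in $\mathbb R^{dr}$ are identified with $d\times r$ matrices. For a factor target, the columns of $U^\star$ are ordered to minimize $\|U^\star-\hat U\|_{2,\infty}$. With $N=\|\cdot\|_{\rm sos}$, Steps 2–4 consist of linear algebra and semidefinite programs of polynomial size.

### 3.2 Validity and length

**Theorem 1 (Finite-sample validity).** *There is a universal constant $C_0$ with the following property. Under Assumption 1, for every $d$, $r$, $U^\star\in\mathbb R^{d\times r}$ and $\alpha\in(0,1)$, every choice of $K,m,N$, and every pilot estimator,*
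$$
\mathbb P\big\{\theta(U^\star)\in\mathsf{CI}\ \big|\ \Omega,\ (|E_e|)_{e\in\Omega}\big\}\ge1-\alpha .
$$

The model contains instances in which the target is not identified, so unbounded outputs cannot be avoided (compare [Duf97]). The next theorem shows that regular instances pay nothing for this protection. We consider two regimes.

- **(I) Polynomial time.** $N=\|\cdot\|_{\rm sos}$, $m=2$, and $pd^{3/2}\ge(1+\sigma^2)\log^3d$.
- **(II) Unrestricted time.** $N=\|\cdot\|_\diamond$, $\sigma\le\kappa$, and $pd^2\ge d^\tau$, where $\tau>0$ and $m>1/\tau$ are fixed.

**Theorem 2 (Length).** *Fix $\kappa$, $\alpha$ and a sufficiently large $K\ge K_0(\kappa,m)$, and use the pilot of Appendix A. Along any sequence of $\kappa$-regular instances in regime (I) or (II) with $d\to\infty$, with probability $1-o(1)$,*
$$
|\mathsf{CI}|=(2+o(1))\,z_{\alpha/2}\sqrt{v^\star}+O\big(\bar\eta^2(g(U^\star)+\bar\eta)\big).
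$$
*For strong targets the last term is $o(\sqrt{v^\star})$, and the coverage tends to $1-\alpha$ even if the noise is not symmetric. In regime (I) the whole procedure runs in time polynomial in $d$.*

**Remark 1.** After rescaling so that $\|T^\star\|_\infty\asymp1$, the hypotheses of [CPC20, Theorems 1–4] imply regularity and (I). Factor entries are always strong. The strength condition of [CPC20] for tensor entries reads $\|h^\star\|_F\gtrsim\eta\log^{3/2}d$, so those entries are strong as well.

### 3.3 Lower bounds

**Theorem 3 (Statistical lower bounds).** *Consider a sequence as in Theorem 2, with i.i.d. Gaussian noise and a tensor entry as target. Let $I$ be any interval that, under this sampling law and noise law, has coverage at least $1-\alpha$ for every factor matrix.*

*(a) If the target is strong and $\lambda<1$, then $\limsup\mathbb P\{|I|\le2\lambda z_{\alpha/2}\sqrt{v^\star}\}<1$.*

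*(b) If $\alpha<1/2$, there is $c>0$ such that, for every entry, $|I|\ge c\big(\sqrt{v^\star}+\eta^2(g(U^\star)+\eta)\big)$ with probability at least $(1-2\alpha)/2$.*

Thus Theorem 2 has the best constant at strong entries. At every entry it is within a factor $O(\log^2d)$ of optimal.

For computation we use the following standard conjecture; see [Fei02, Ale03].

**Conjecture 1 (Noisy 3-XOR).** Fix $\tau,\nu\in(0,1/2)$, and sample each triple independently with probability $d^{\tau-2}$. Under the null, the sampled triples have independent uniform labels in $\{\pm1\}$. Under the alternative, $x\in\{\pm1\}^d$ is uniform, and the labels are $x^e$, each flipped independently with probability $\nu$. Every randomized polynomial-time test has distinguishing advantage $o(1)$.

**Theorem 4 (Computational lower bound).** *Assume Conjecture 1. Let $r=1$, $0<\tau<1/2$, $p=d^{\tau-2}$ and $\sigma=5$. Let $I$ be a polynomial-time interval for $T^\star_{123}$ with coverage at least $1-\alpha-o(1)$, uniformly over $13$-regular instances with symmetric noise. Then there is such an instance with $U^\star=\mathbf 1$, uniform sampling and i.i.d. noise, at which*
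$$
\mathbb P\{|I|\ge1\}\ge1-2\alpha-o(1).
$$

At this instance, regime (II) gives a universally valid interval of length $O(d^{-\tau/2})$. The tensor is fixed, so it may be built into the algorithm as a guess. The difficulty lies entirely in confirming the guess.

## 4 Prior art

Entrywise inference for matrix completion was developed in [CFMY19, XY21]. After [CPC20], Ma and Xia [MX24] treated linear forms of Tucker tensors under uniform sampling. They showed that nearly linear sample sizes suffice, given an independent initializer that is promised to be accurate. Theorem 4 shows that, under unknown missingness, such a promise cannot be checked efficiently. More recent work studies efficiency under heterogeneous noise and sampling [LSS26] and low tubal rank [SLC26]. These coverage results are normal approximations under assumptions on the signal and the design.

Existing finite-sample guarantees address different questions. The confidence sets of [CKLN17] are Frobenius balls for bounded matrices under uniform sampling. Conformal matrix completion [GBM23] covers missing observations on average and relies on a sampling model. Sign-perturbed sums [CCW15] give exact regions for linear regression under symmetric noise. Universal inference [WRB20] is very general, but here it would require a noise likelihood and a global optimization over low-rank tensors. We know of no earlier interval for tensor or matrix completion that combines universal validity, polynomial time and efficient length.

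Several ingredients are borrowed.

- Verifiable recovery conditions appear in compressed sensing [JN11].
- Spending a small part of $\alpha$ to localize a nuisance parameter is the device of [BB94].
- A one-step correction after a small pilot sample is classical [Bic82], as is the local asymptotic argument behind Theorem 3.
- The row rescaling is the coherence-reducing reweighting of [CLM+15].
- The sum-of-squares bound and its use for a first estimate follow [HSS15, BM16]. The link between tensor completion and 3-XOR is due to [BM16].
- Lemma 8 is a simple case of robust uniqueness of tensor decompositions; compare [BCV14].

## 5 Analysis

This section proves Theorems 1 and 2 from six lemmas, which are established in Appendices C and D. The lower bounds are proved in Appendix E.

### 5.1 Proof of validity

Condition on $\Omega$, the noise magnitudes, the split, the pilot data and $\hat U$. Only the signs on $S$ remain random. Tests (T1) and (T2) are now deterministic, and we may assume that they pass. The tensor $\Delta=T^\star-T(\hat U)$ is deterministic, and $R=\Delta+E$ on $S$. Set
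$$
t=\tfrac1{16}K^{-10m-1},\qquad\Lambda=(18K^8)^m,\qquad\gamma=(4\Lambda)^{-2},\qquad\mu=2r/\gamma .
$$
In this subsection and in Appendices B and C, the letter $C$ denotes universal constants. Each of $K$, $1/t$, $\Lambda$ and $\mu$ is at most $K^{Cm}$. A large $C_0$ therefore makes $\epsilon$ times any fixed product of these quantities as small as we wish. The phrase "since $\epsilon$ is small" refers to this.

Apply Fact 1 of Appendix B to $[U^\star,\hat U]$ with $a=\mu/d$. This gives weights $\omega\in[0,1]^d$ for which $\mathcal A=\{i:\omega_i=1\}$ has at least $(1-\gamma)d$ elements. Order the columns of $U^\star$ to minimize $\|(U^\star-\hat U)_{\mathcal A}\|_F$, and put $\delta=U^\star-\hat U$.

**Lemma 1 (Most rows are accurate).** *Outside an event of probability $2e^{-\ell}$, test (T3) implies $\|\delta_{\mathcal A}\|_F\le CK^9\mu^3\epsilon\sqrt d$.*

**Lemma 2 (All rows are accurate).** *Outside an event of probability $2(d+1)e^{-\ell}$, test (T3) implies $\|\delta\|_{2,\infty}\le t$.*

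**Lemma 3 (Regression weights).** *Under (T1), for all $Q\in\mathbb R^S$ and $h\in\mathbb R^{d\times r}$,*
$$
\|WQ\|_{2,\infty}\le K^{10m}\|Q\|_\infty,\qquad
\|W^\top h\|_2\le\sqrt{K/D}\,\|h\|_F,\qquad
\|W^\top h\|_\infty\le\frac{2K^3}D\|h\|_F .
$$

**Proof of Theorem 1.** By Hoeffding's inequality, outside an event of probability $2dr\,e^{-\ell}$,
$$
|\langle W_k,E\rangle|\le\sqrt{2\ell}\,\|W_k\odot E\|_2\quad\text{for all }k. \tag{2}
$$
By Fact 2, outside an event of probability $\alpha-\beta$,
$$
|w^\top E|\le z\|w\odot E\|_2+\beta^{-1}\|w\odot E\|_\infty. \tag{3}
$$
Together with the event of Lemma 2, we have excluded probability at most $6dr\,e^{-\ell}+\alpha-\beta=\alpha$. It suffices to prove coverage off these events when (T3) passes.

We then have $s:=\|\delta\|_{2,\infty}\le t$. Distinct columns of $\hat U$ are at distance at least $\sqrt{2d}/K$. Our column ordering is therefore also the unique minimizer of $\|U^\star-\hat U\|_{2,\infty}$.

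Expanding the cubic map $T$ gives
$$
R=E+J\delta+Q,\qquad\|Q\|_\infty\le4Ks^2,\qquad\|R-E\|_\infty\le5K^2s. \tag{4}
$$
Hence $\delta=WR-WE-WQ$. By (2), (4) and Lemma 3,
$$
s\le\frac\rho2+5K^2\sqrt{2r\ell K/D}\;s+4K^{10m+1}s^2\le\frac\rho2+8K^3\epsilon s+\frac s4 .
$$
Since $\epsilon$ is small, $s\le\rho$.

Next write $\theta(U^\star)=\theta(\hat U)+\langle\nabla\theta(\hat U),\delta\rangle+Q_\theta$, where $|Q_\theta|\le s^2(g(\hat U)+s)$. Because $J^\top w=\nabla\theta(\hat U)$,
$$
\hat\theta-\theta(U^\star)=w^\top E+w^\top Q-Q_\theta. \tag{5}
$$
Bound the first term by (3), replace $E$ by $R$ using (4), and use $s\le\rho$. The result is $|\hat\theta-\theta(U^\star)|\le z\|w\odot R\|_2+\mathsf{rem}$. ∎

### 5.2 Proof of the length bound

From here on, implicit constants may depend on $\kappa,\alpha,\tau,m,K$. In both regimes, $\eta$ and $1/(pd^2)$ are at most $d^{-c}$ for some $c>0$ and all large $d$. The split of Appendix A produces $O(\log\log d)$ folds. Each observation enters a given fold with probability $\pi'\ge(\log d)^{-1/3}$, and $\pi'\to1$ for the main fold $S$.

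**Lemma 4 (The design).** *There are $c,K_0>0$, depending only on $\kappa$ and $m$, with the following property. Let $S'$ be a fold and put $D'=\pi'pd^2$. With probability $1-O(d^{-10})$:*

- *$|S'|\asymp dD'$, all degrees are $O(D')$, and all codegrees are $o(D')$;*
- *for $K\ge K_0$, test (T1) computed on $S'$ holds at every $U$ with $\|U-U^\star\|_{2,\infty}\le c$.*

**Lemma 5 (Random arrays).** *Let $(\log d)^{-1/3}\le\pi'\le1$ and $A_e=\chi_e\zeta_e$, with all variables independent. Suppose that $\chi_e$ is Bernoulli with mean at most $\pi'p$, and that $\mathbb P(|\zeta_e|>u)\le2e^{-u/(2+\sigma)}$. Then $\mathbb E\,N(A-\mathbb EA)=o(\pi'pd^2)$.*

**Lemma 6 (The pilot).** *With probability $1-o(1)$, after reordering columns, $\|\hat U-U^\star\|_{2,\infty}\lesssim\bar\eta$.*

**Proof of Theorem 2.** All statements below hold with probability $1-o(1)$. We have $D\asymp pd^2$, $\|\Delta\|_\infty\lesssim\bar\eta$ and $\|E\|_\infty\lesssim\sigma\log d$.

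*The tests pass.* Lemmas 4 and 6 give (T1). Lemma 5 gives (T2) with $q=\mathbb E\mathbf 1_S$, after enlarging $K_0$ if necessary. It also gives $N(E_S)=o(D)$.

Conditionally on the pilot folds and their data, triples belong to $S$ independently, with probabilities at most $p$. The conditional mean of $\Delta_S$ has entries $O(p\bar\eta)$, so its norm is $o(D)$ by (1). Lemma 5 handles the centered part. Thus $N(R)=o(D)$.

Given the folds and $\hat U$, the noise on $S$ keeps its original law. Bernstein's inequality gives
$$
\|J^\top R\|_{2,\infty}\lesssim\sigma\sqrt{D\log d}+D\bar\eta=o(D).
$$
Also $L\sqrt{\ell/D}\to0$. Hence (T3) passes.

*The radius.* Let $h$ be determined by $\hat U$, and put $w'=W^\top h$. Truncating the noise at $C\sigma\log d$ and applying Hoeffding's inequality and Lemma 3 gives
$$
\Big|\sum_ew_e'^2(E_e^2-\sigma_e^2)\Big|\lesssim\sigma^2\|w'\|_\infty\|w'\|_2\log^3d=o(\eta^2\|h\|_F^2), \tag{6}
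$$
with conditional probability $1-O(d^{-10})$. Taking $h$ to be each coordinate vector yields $\max_k\|W_k\odot R\|_2\lesssim\eta$. By Bernstein's inequality and Lemma 3, $WR=WE+W\Delta_S$ has entries $O(\bar\eta)$. So $\rho\lesssim\bar\eta$.

*The variance.* Now take $h=\nabla\theta(\hat U)$, which is supported on at most three fixed rows. For these rows, Chebyshev's inequality and Lemma 6 give
$$
H_{ii}=H_i^\star+o(D),\qquad\sum_{e=\{i,j,k\}\in S}\sigma_e^2\hat\varphi_{jk}\hat\varphi_{jk}^\top=V_i^\star+o(\sigma^2D).
$$
The degree and codegree bounds give $\sum_{j\ne i}\|H_{ji}\|^2=o(D^2)$.

Put $\zeta_i=(H_i^\star)^{-1}h_i$. Then $\|H\zeta-h\|_F=o(\|h\|_F)$, and so
$$
\|w-J\zeta\|_2=\|W^\top(h-H\zeta)\|_2=o(\|h\|_F/\sqrt D).
$$
Only $o(D)$ triples of $S$ contain two of the relevant rows. It follows that $\sum_e\sigma_e^2w_e^2=(1+o(1))v(h)$. With (6) and $\|w\|_2\|\Delta\|_\infty=o(\eta\|h\|_F)$, we obtain
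$$
\|w\odot R\|_2=(1+o(1))\sqrt{v(h)}.
$$

*The remainder.* Lemma 3 gives $\|w\|_1\lesssim\|h\|_F$. The first three terms of $\mathsf{rem}$ are therefore $o(\eta\|h\|_F)$. The last term is $O(\bar\eta^2(g(U^\star)+\bar\eta))$. Finally,
$$
\big|\sqrt{v(h)}-\sqrt{v^\star}\big|\lesssim\eta\|h-h^\star\|_F\lesssim\eta\bar\eta\,(g(U^\star)+\bar\eta).
$$
Since $z\to z_{\alpha/2}$, the length formula follows.

For a strong target, (5) gives $\hat\theta-\theta(U^\star)=w^\top E+o(\sqrt{v^\star})$. Since $\|w\|_\infty/\|w\|_2\to0$, Lyapunov's central limit theorem applies conditionally, and the coverage tends to $1-\alpha$. ∎

## 6 Discussion

Incoherence, signal strength and random sampling are needed to make an interval short. Once the rank is given and the noise has random signs, they are not needed to make it valid.

The result has three limitations. The constant $C_0$ has not been optimized, and at moderate dimensions Algorithm 1 will return $\mathbb R$; a practical version needs sharper certificates. Coverage holds for every rank and condition number, but the length theorem keeps both bounded. Finally, under heteroscedastic noise the interval matches the sandwich length, which need not be the shortest possible.

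## A The pilot estimator

Let $k_0=1+\lceil3\log\log d\rceil$ and $\pi=(\log d)^{-1/4}/(k_0+1)$. Assign each observation independently to one of $S_0,\dots,S_{k_0}$, with probability $\pi$ each, and otherwise to $S$.

1. Let $\hat X$ minimize $\sum_{e\in S_0}(Y_e-X_e)^2$ over
$$
\mathcal X=\big\{X\in\mathbb R^{\mathcal E}:\ \|X\|_\infty\le K^3,\ \ \langle A,X\rangle\le K^4d\,N(A)\text{ for all }A\big\}.
$$

2. Let $V$ contain the top $r$ left singular vectors of the $d\times d^2$ unfolding of $\hat X$. Minimize $\|T(\sqrt d\,VZ)-\hat X\|_F$ over $r\times r$ matrices $Z$ with entries in $[-K,K]\cap(\log d)^{-1}\mathbb Z$. Project each row of $\sqrt d\,VZ$ onto the ball of radius $K$, and call the result $U^0$.

3. For each $i$, let $x_i^1$ minimize $\sum_{\{i,j,k\}\in S_1}(Y_{ijk}-\langle x,\varphi^0_{jk}\rangle)^2$ over $x$.

4. For $k=2,\dots,k_0$, take the Gauss–Newton step $U^k=U^{k-1}+WR$, with $W$ and $R$ computed at $U^{k-1}$ on $S_k$. Output $\hat U=U^{k_0}$.

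If a required inverse does not exist, output $\hat U=0$.

For $N=\|\cdot\|_{\rm sos}$, the last constraint in $\mathcal X$ says that $X_e=27K^4d^{3/2}\tilde{\mathbb E}\xi^e$ for some admissible $\tilde{\mathbb E}$. Step 1 is then a semidefinite program. Step 2 examines $(K\log d)^{O(r^2)}$ candidates.

## B Preliminary facts

**Fact 1** [CLM+15, Lemma 1]. For $Z\in\mathbb R^{d\times k}$ and $a>0$, there is $\omega\in[0,1]^d$ with at most $k/a$ entries different from one and with the following property. A matrix whose columns form an orthonormal basis for the column space of $\operatorname{diag}(\omega)Z$ has all squared row norms at most $a$.

**Fact 2.** For independent uniform signs and a fixed vector $a$,
$$
\mathbb P\Big\{\Big|\sum_e\varepsilon_ea_e\Big|>z\|a\|_2+\|a\|_\infty/\beta\Big\}\le2\Phi(-z)+\beta .
$$
Indeed, by [Gol10], the Wasserstein-1 distance from the sum to $\mathcal N(0,\|a\|_2^2)$ is at most $\sum_e|a_e|^3/\|a\|_2^2\le\|a\|_\infty$. Apply Markov's inequality to an optimal coupling.

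**Fact 3** [Tro16]. For independent centered $k\times k$ random matrices $M_i$ with $k\ge2$,
$$
\mathbb E\Big\|\sum_iM_i\Big\|\le C\sqrt{\mathsf v\log k}+C\log k\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2},
$$
where $\mathsf v=\max\big(\|\sum_i\mathbb EM_iM_i^\top\|,\|\sum_i\mathbb EM_i^\top M_i\|\big)$.

**Fact 4.** Let $\psi_u$ denote clipping to $[-u,u]$. For fixed magnitudes $|E_e|$ and a fixed vector $c$, with probability at least $1-2e^{-\ell}$,
$$
\Big|\sum_ec_e\psi_u(E_e)\Big|\le u\sqrt{2\ell}\,\|c\|_2\quad\text{for all }u>0 .
$$
To see this, write the sum as $\int_0^u\sum_ec_e\varepsilon_e\mathbf 1\{|E_e|>s\}\,ds$. Order the terms by decreasing $|E_e|$ and apply the maximal form of Hoeffding's inequality. In particular, $u$ may depend on the data.

**Lemma 7 (Iteration).** *Let $P$ satisfy (T1). Suppose $0\le y\le aPy+b\mathbf 1+\xi$, with $a\ge1$ and $b\ge0$. Then*
$$
y\le(aK)^m(\operatorname{rms}(y)+b)\mathbf 1+\xi',\qquad\|\xi'\|_2\le(aK)^m\|\xi\|_2 .
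$$

*Proof.* Since $P$ is nonnegative, $y\le a^mP^my+\sum_{k<m}a^kP^k(b\mathbf 1+\xi)$. By (T1), $P^my\le K\operatorname{rms}(y)\mathbf 1$. As $P$ is symmetric, its operator norms on $\ell_2$ and $\ell_\infty$ are both at most $K$. Finally, $\sum_{k<m}(aK)^k\le(aK)^m$. ∎

**Lemma 8 (Stable identifiability).** *Let $V$ and $V'$ be matrices of the same size with $r\le k$ columns. Suppose $\|V\|\le k$ and $s_r(V)\ge1/k$. If $f=\|T(V')-T(V)\|_F\le k^{-4}/C$, then after reordering columns, $\|V'-V\|_F\le Ck^5f$.*

*Proof.* Let $Z=V^+V'$ have columns $\zeta_l$, let $\mathbf e_j$ be the standard basis of $\mathbb R^r$, and put $\nu=k^3f$. Applying $V^+$ in all three modes gives
$$
\Big\|\sum_l\zeta_l^{\otimes3}-\sum_j\mathbf e_j^{\otimes3}\Big\|_F\le\nu .
$$

Fix $l$, and take a unit vector $a$ orthogonal to all columns of $Z$ other than $\zeta_l$. Contracting with $a$ shows that $\operatorname{diag}(a)$ is within $\nu$ of $\langle a,\zeta_l\rangle\zeta_l\zeta_l^\top$, which has rank at most one. After a possible change of sign, $a=\mathbf e_j+O(\nu)$ for some $j$. Contracting again gives
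$$
\langle a,\zeta_l\rangle^2\zeta_l=\mathbf e_j+O(\nu),\qquad\langle a,\zeta_l\rangle^3=1+O(\nu).
$$
So $\zeta_l=\mathbf e_j+O(\nu)$. Every $j$ occurs, since otherwise the $(j,j,j)$ entry of $\sum_l\zeta_l^{\otimes3}$ would be $O(r\nu^3)$.

After reordering, $\|Z\odot Z-I\|_F=O(\sqrt r\,\nu)$. Applying $V^+$ in two modes only, and taking the diagonal in those modes, gives $\|V'(Z\odot Z)^\top-V\|_F\le k^2f$. These two bounds imply the claim. ∎

## C Proof of auxiliary lemmas: validity

Write $\psi=\psi_{2L}$ and $G_e=R_e-\psi(E_e)$ for $e\in S$. Then $G_e$ is the point of $[R_e-2L,R_e+2L]$ nearest to $\Delta_e$. Since $|R_e|\le L$, it has the sign of $\Delta_e$, and
$$
\min(|\Delta_e|,L)\le|G_e|\le\min(|\Delta_e|,3L). \tag{7}
$$

### C.1 Proof of Lemma 1

Let $F=\omega^{\otimes3}\odot\Delta$ and $f=d^{-3/2}\|F\|_F$. We first show that
$$
f\le72K^4\mu^3\epsilon. \tag{8}
$$
Assume $f>0$, and put $\bar F=F/(\mu^{3/2}f)$.

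Let $b_1,b_2,\dots$ be the basis from Fact 1, multiplied by $\sqrt{d/\mu}$. There are at most $2r$ of these vectors, and $\sum_jb_{j,i}^2\le1$ for each $i$. All factors of $F$ lie in their span, so
$$
\bar F=\sum Z_{j_1j_2j_3}\,b_{j_1}\otimes b_{j_2}\otimes b_{j_3},\qquad\|Z\|_F=1 .
$$
Hence $\|\bar F\|_\infty\le1$ and $\|\bar F\|_F^2=d^3/\mu^3$.

Both $\bar F$ and $\bar F\odot\bar F$ are combinations of tensor products of vectors in $[-1,1]^d$. In each case the absolute coefficients sum to at most $(2r)^3$. For every array $A$, therefore,
$$
|\langle A,\bar F\rangle|,\ \ |\langle A,\bar F\odot\bar F\rangle|\ \le\ 2K^3d\,N(A). \tag{9}
$$

Test (T3) forces $d\ge\sqrt D\ge1/\epsilon$. At most $3d^2$ tensor entries have a repeated index. By (T2) and (9), and since $\epsilon$ is small,
$$
\sum_{e\in S}\bar F_e^2\ge\frac n{Kd^3}\cdot\frac{d^3\mu^{-3}-3d^2}6-2K^3\epsilon n\ge\frac n{24K\mu^3}.
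$$

Each nonzero $\bar F_e$ has the sign of $\Delta_e$, and $|\Delta_e|\ge|F_e|\ge f|\bar F_e|$. By (7), $\bar F_eG_e\ge\min(f,1)\bar F_e^2$.

The tensor $\bar F$ does not depend on the signs on $S$, so Fact 4 applies to it. Outside an event of probability $2e^{-\ell}$, (T3) and (9) give
$$
\sum_{e\in S}\bar F_eG_e=\langle R,\bar F\rangle-\sum_{e\in S}\bar F_e\psi(E_e)\le2K^3\epsilon n+2L\sqrt{2\ell n}\le3K^3\epsilon n .
$$
So $\min(f,1)\le72K^4\mu^3\epsilon<1$, which proves (8).

On $\mathcal A^3$ we have $F=\Delta$. Also
$$
s_r(\hat U_{\mathcal A})^2\ge d/K^2-\gamma dK^2\ge d/(2K)^2 .
$$
Apply Lemma 8 with $V=\hat U_{\mathcal A}/\sqrt d$, $V'=U^\star_{\mathcal A}/\sqrt d$ and $k=2K$. ∎

### C.2 Proof of Lemma 2

Put $y_i=\min(|\delta_i|,t)$ and $B=\{i:|\delta_i|>t\}$. We show that $B$ is empty.

For $i$ with $\delta_i\ne0$ and $e=\{i,j,k\}\in S$, put $c_{ie}=\langle\delta_i/|\delta_i|,\hat\varphi_{jk}\rangle$. Then $|c_{ie}|\le K^2$. Call $e$ *good for $i$* if $j,k\notin B$, and define
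$$
\Gamma_i=\frac1D\sum_{e\text{ good for }i}c_{ie}G_e .
$$
Set $\Gamma_i=0$ if $\delta_i=0$.

*Step 1: a lower bound on $\Gamma_i$.* Fix $i$ with $\delta_i\neq0$. Write $s=|\delta_i|$ and $M=\min(s,L)$, so that $M\ge y_i$. On a good triple,
$$
\Delta_e=sc_{ie}+\langle x_i^\star,\varphi^\star_{jk}-\hat\varphi_{jk}\rangle=:s(c_{ie}+b_e).
$$
Since $|x_i^\star|\le K+s$ and $|\varphi^\star_{jk}-\hat\varphi_{jk}|\le2K(y_j+y_k)$, we have $|b_e|\le4K^2(y_j+y_k)/y_i$.

Dropping subscripts, we claim that
$$
cG\ge M\Big(\frac{c^2}{2K^2}-2K^2|b|\Big). \tag{10}
$$
If $|b|\le|c|/2$, then (7) gives $cG\ge|c|\min(s|c|/2,L)\ge Mc^2/(2K^2)$.

If $|b|>|c|/2$, the right side of (10) is at most $-K^2M|b|$. The left side can be negative only when $|c|\le|b|$ and $|\Delta|\le s|b|$. In that case (7) gives
$$
|cG|\le\min(K^2s|b|,\,3L|b|)\le K^2M|b| .
$$
This proves (10).

Now $\sum_{e\ni i}(y_j+y_k)=D(Py)_i$, where the sum is over $S$. A triple that is not good has $y_j+y_k\ge t\ge y_i$, so there are at most $D(Py)_i/y_i$ of them. Test (T1) gives $\sum_{e\ni i}c_{ie}^2\ge D/K$. Summing (10) over the good triples yields
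$$
\Gamma_i\ge M\Big(\frac1{2K^3}-9K^4\frac{(Py)_i}{y_i}\Big).
$$
Whether or not the bracket is positive, it follows that
$$
y_i\le18K^7(Py)_i+2K^3|\Gamma_i|. \tag{11}
$$

*Step 2: an upper bound on $|\Gamma_i|$.* Decompose
$$
D\Gamma_i=\sum_{e\ni i}c_{ie}R_e-\sum_{e\text{ good}}c_{ie}\psi(E_e)-\sum_{e\ni i\text{ not good}}c_{ie}R_e .
$$
The first sum has modulus at most $|(J^\top R)_i|\le\epsilon D$.

The coefficients in the second sum are deterministic, and $i$ has degree at most $KD/2$. By Fact 4, outside an event of probability $2de^{-\ell}$, its modulus is at most $2K^2L\sqrt{\ell KD}\le2K^{5/2}\epsilon D$ for every $i$.

By the symmetry of $R$, the third sum has modulus at most $D\xi_i$, where
$$
\xi_i=\frac1D\sum_{l=1}^r\bigg|\sum_{j,k}R_{ijk}\,\big(\hat u_l\odot\mathbf 1_B\big)_j\Big(\hat u_l\odot\frac{\mathbf 1+\mathbf 1_{B^c}}2\Big)_k\bigg| .
$$
The first vector here has $\ell_2$ norm at most $K\sqrt{|B|}$, and the second has $\ell_\infty$ norm at most $K$. Since $\|R\|_\diamond\le\epsilon D$, we get $\|\xi\|_2\le K^3\epsilon\sqrt{|B|}$. Altogether, $|\Gamma_i|\le2K^3\epsilon+\xi_i$.

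*Step 3: conclusion.* Insert this bound in (11) and apply Lemma 7:
$$
y\le\Lambda\big(\operatorname{rms}(y)+4K^6\epsilon\big)\mathbf 1+\xi',\qquad\|\xi'\|_2\le2\Lambda K^6\epsilon\sqrt{|B|}.
$$
Lemma 1 gives $\operatorname{rms}(y)\le t\sqrt\gamma+CK^9\mu^3\epsilon$, and $\Lambda\sqrt\gamma=1/4$. Since $\epsilon$ is small,
$$
y\le\tfrac t2\mathbf 1+\xi',\qquad\|\xi'\|_2\le\tfrac t4\sqrt{|B|}.
$$
But $y_i=t$ on $B$, which forces $\|\xi'\|_2\ge\frac t2\sqrt{|B|}$. Hence $B=\emptyset$. ∎

### C.3 Proof of Lemma 3

The second bound follows from $WW^\top=H^{-1}$. The third holds because each row of $J$ has norm at most $\sqrt3K^2$.

For the first, assume $\|Q\|_\infty=1$ and put $y_i=|(WQ)_i|$. The degree bound gives $\|J^\top Q\|_{2,\infty}\le K^3D/2$, so $\operatorname{rms}(y)\le K^4/2$. The blocks of $H$ satisfy $H_{ii}\succeq(D/K)I$, and $\|H_{ij}\|\le K^4DP_{ij}$ for $i\ne j$. The equation $H(WQ)=J^\top Q$ therefore gives
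$$
y\le K^5Py+\tfrac12K^4\mathbf 1 .
$$
By Lemma 7, $\|y\|_\infty\le K^{6m+4}\le K^{10m}$. ∎

## D Proof of auxiliary lemmas: length

### D.1 Proof of Lemma 4

The counts follow from Bernstein's inequality, which bounds the codegrees by $O(D'/d+\log d)$.

Let $P'$ be the codegree matrix divided by $D'$. Put $\bar P=\mathbb EP'$ and $Z=P'-\bar P$. The entries of $\bar P$ are at most $1/d$, and the matrix Bernstein inequality gives
$$
\|Z\|\lesssim\sqrt{\log d/D'} . \tag{12}
$$
In both regimes, $\|Z\|^m\lesssim d^{-1/2}$. In the identity
$$
P'^m=Z^m+\sum_{k<m}P'^k\bar PZ^{m-1-k},
$$
the matrix $P'$ has bounded row sums and $\|\bar P\|_{2,\infty}\le d^{-1/2}$. Hence $\|P'^m\|_{2,\infty}\lesssim d^{-1/2}$.

It remains to bound $H$ from below. Let $\dot T[\zeta]$ be the derivative of $T$ at $U^\star$ in the direction $\zeta$. If $U^\star=\sqrt d\,[I_r;0]$, the $(i,l,l)$ entry of $\dot T[\zeta]$ is $d\zeta_{il}$ for $i\ne l$ and $3d\zeta_{ll}$ for $i=l$. Any regular $U^\star$ can be brought to this form by a linear map of $\mathbb R^d$ with bounded norm and bounded inverse. So
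$$
\|\dot T[\zeta]\|_F^2\gtrsim d^2\|\zeta\|_F^2 .
$$
Entries with a repeated index contribute only $O(d)\|\zeta\|_F^2$. Thus $\mathbb EH\succeq cD'I$ at $U^\star$. The diagonal blocks of this inequality also give $H_i^\star\asymp pd^2I$ and $\Sigma_i^\star\asymp\eta^2I$.

The matrix Chernoff inequality transfers the bound to $H$. It extends to nearby $U$, because the degree bound gives
$$
\|J(U)-J(U^\star)\|\lesssim\sqrt{D'}\,\|U-U^\star\|_{2,\infty}.
$$
The two conditions on $U$ itself are immediate. No constant in this proof depends on $K$. ∎

### D.2 Proof of Lemma 5

Put $D'=\pi'pd^2$ and $\varsigma=2+\sigma$. By symmetrization we may assume that each $\zeta_e$ is symmetric. We may also truncate it at $L_0=C\varsigma\log d$, since by (1) the discarded part has expected norm $o(1)$.

*Regime (I).* Let $B_i=(A_{ijk}\mathbf 1\{i<j<k\})_{j,k}$. These matrices have jointly independent centered entries, with variances at most $s^2=4\pi'p\varsigma^2$. Let $M_i$ be $B_i\otimes B_i$ with its entries $((j,j),(k,k))$ set to zero. For every admissible $\tilde{\mathbb E}$, Cauchy–Schwarz gives
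$$
\Big(\tilde{\mathbb E}\sum_i\xi_i\,\xi^\top B_i\xi\Big)^2\le\tilde{\mathbb E}\sum_i(\xi^\top B_i\xi)^2\le\Big\|\sum_iM_i\Big\|+\max_{j,k}\sum_i(B_i)_{jk}^2 .
$$
The last term has expectation $O(ds^2+L_0^2\log d)$.

The $M_i$ are independent and centered. Row $(j,j')$ of $\mathbb EM_iM_i^\top$ can be nonzero only in columns $(j,j')$ and $(j',j)$, and those entries are at most $d^2s^4$. The same holds for $\mathbb EM_i^\top M_i$. So $\mathsf v\le2d^3s^4$ in Fact 3.

Moreover $\|M_i\|\le2\|B_i\|^2$. Integrating the matrix Bernstein tail gives
$$
\big(\mathbb E\max_i\|B_i\|^4\big)^{1/2}\lesssim ds^2\log d+L_0^2\log^2d .
$$
Put $x=\pi'pd^{3/2}$, so that $x\gtrsim\varsigma^2\log^{8/3}d$. Fact 3 now yields
$$
\frac{\mathbb E\|A\|_{\rm sos}^2}{D'^2}\lesssim\frac{\varsigma^2\sqrt{\log d}}x+\frac{\varsigma^2\log^5d}{x^2}\to0 .
$$

*Regime (II).* With probability $1-O(d^{-10})$, at most $O(dD')$ triples are sampled and (12) holds. These bounds use only upper bounds on the sampling probabilities. Hoeffding's inequality and a union bound over $2^{3d}$ sign vectors then give, with probability $1-e^{-d}$,
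$$
A(a,b,c)\lesssim L_0d\sqrt{D'}\quad\text{for all }a,b,c\in[-1,1]^d .
$$

Let $u=D'^{-1/3}$. Split a unit vector as $a=a'+a''$, where $\|a'\|_\infty\le(ud)^{-1/2}$ and $a''$ has at most $ud$ nonzero entries. Split a unit vector $b$ in the same way. For $\|c\|_\infty\le1$, we get $A(a',b',c)\lesssim L_0\sqrt{D'}/u$.

The terms involving $a''$ or $b''$ are bounded using the codegree matrix $D'(\bar P+Z)$. They are at most a constant times $L_0D'(\sqrt u+\|Z\|)$. Hence $\|A\|_\diamond\lesssim L_0D'^{5/6}=o(D')$. On the exceptional event, use $\|A\|_\diamond\le L_0d^3$. ∎

### D.3 Proof of Lemma 6

Put $D'=\pi pd^2$.

*Step 1.* For $K\ge\kappa$, the restriction of $T^\star$ to $\mathcal E$ lies in $\mathcal X$. The optimality of $\hat X$ and Lemma 5 give
$$
\sum_{e\in S_0}(\hat X_e-T^\star_e)^2\le2\langle E_{S_0},\hat X-T^\star\rangle\le4K^4d\,N(E_{S_0})=o_{\mathbb P}(dD').
$$
Let $\varepsilon'$ be an independent array of signs. Symmetrization, the contraction principle and Lemma 5 give
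$$
\mathbb E\sup_{X\in\mathcal X}\Big|\sum_e(\mathbf 1_{S_0}(e)-\pi p_e)(X_e-T_e^\star)^2\Big|\lesssim d\;\mathbb EN(\varepsilon'\odot\mathbf 1_{S_0})=o(dD').
$$
Since $p_e\ge p/\kappa$, we conclude that $\|\hat X-T^\star\|_F=o_{\mathbb P}(d^{3/2})$.

*Step 2.* The unfolding of $T^\star$ has the column space of $U^\star$, and its $r$-th singular value is at least $s_r(U^\star)^3$. By Wedin's theorem, $\|(I-VV^\top)U^\star\|=o_{\mathbb P}(\sqrt d)$. Some candidate in the grid is therefore within $o_{\mathbb P}(\sqrt d)$ of $U^\star$. So the tensor of the selected candidate is within $o_{\mathbb P}(d^{3/2})$ of $T^\star$.

By Lemma 8, after reordering, $y_j=|x_j^0-x_j^\star|$ satisfies $\operatorname{rms}(y)=o_{\mathbb P}(1)$. The projection of the rows does not increase these errors, and it ensures $y_j\le2K$.

*Step 3.* Given $S_0$ and its data, triples enter $S_1$ independently with probabilities at most $2\pi p$. Bernstein's inequality gives, uniformly in $i$,
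$$
\sum_{\{i,j,k\}\in S_1}(y_j+y_k)\lesssim D'\operatorname{rms}(y)+\log d=o_{\mathbb P}(D').
$$
The Gram matrix of the $i$-th regression is thus within $o_{\mathbb P}(D')$ of the corresponding diagonal block of $H$ at $U^\star$. By Lemma 4 its inverse has norm $O(1/D')$. The error $x_i^1-x_i^\star$ is this inverse applied to
$$
\sum_{\{i,j,k\}\in S_1}\varphi^0_{jk}\big(\langle x_i^\star,\varphi^\star_{jk}-\varphi^0_{jk}\rangle+E_{ijk}\big)=o_{\mathbb P}(D')+O_{\mathbb P}(\sigma\sqrt{D'\log d}),
$$
again uniformly in $i$. Hence $\|U^1-U^\star\|_{2,\infty}=o_{\mathbb P}(1)$.

*Step 4.* Let $a_k=\|U^k-U^\star\|_{2,\infty}$. As in (4), $U^k-U^\star=W(E+Q)$ with $\|Q\|_\infty\lesssim a_{k-1}^2$. The noise on $S_k$ is independent of the folds and of $U^{k-1}$. Lemmas 3 and 4 and Bernstein's inequality give, as long as $a_{k-1}\le c$,
$$
a_k\le Ca_{k-1}^2+C\bar\eta
$$
with probability $1-O(d^{-10})$. By induction,
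$$
a_k\le\max\big\{(2C)^{-1}(2Ca_1)^{2^{k-1}},\ 2C\bar\eta\big\}.
$$
Since $2^{k_0-1}\ge\log^2d$ and $\bar\eta\ge d^{-\kappa-1}$, we obtain $a_{k_0}\lesssim\bar\eta$. ∎

## E Proof of lower bounds

### E.1 Proof of Theorem 3

Let $\sigma_0^2\asymp\sigma^2$ be the noise variance, so that $\Sigma_i^\star=\sigma_0^2(H_i^\star)^{-1}$.

(a) Put $\zeta_i=\Sigma_i^\star h_i^\star/\sqrt{v^\star}$ and $U_s=U^\star+s\zeta$. The matrix $\zeta$ has at most three nonzero rows, and its norm is $O(\eta)$. Since the target is strong, for fixed $s$,
$$
\theta(U_s)=\theta(U^\star)+(s+o(1))\sqrt{v^\star}.
$$
On $\Omega$ we have $T(U_s)-T^\star=s\dot T[\zeta]+Q_s$. Chebyshev's inequality gives $\|\dot T[\zeta]_\Omega\|_2^2=(1+o_{\mathbb P}(1))\sigma_0^2$. Also $\|Q_s\|_2^2=O_{\mathbb P}(pd^2\eta^4)=o_{\mathbb P}(\sigma_0^2)$.

The likelihood ratio of $U_s$ to $U^\star$ is therefore
$$
\mathcal L_s=\exp\big(sZ-s^2/2+o_{\mathbb P}(1)\big),
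$$
with $Z$ standard normal. By Scheffé's lemma the approximation also holds in $L^1$.

Suppose that, along a subsequence, $|I|\le2\lambda z_{\alpha/2}\sqrt{v^\star}$ with probability tending to one. By contiguity the same holds under each fixed $U_s$. Choose $\max(\lambda,0)<\lambda'<1$, and let $s_j=2j\lambda'z_{\alpha/2}$ for $j=1,\dots,k$. For large $d$, an interval this short contains at most one of the values $\theta(U_{s_j})$. Hence
$$
k(1-\alpha)-o(1)\le\mathbb E\max_j\mathcal L_{s_j}\longrightarrow1+(k-1)\big(2\Phi(\lambda'z_{\alpha/2})-1\big).
$$
This fails for large $k$.

(b) Consider the polynomial $\zeta\mapsto\theta(U^\star+\eta\zeta)-\theta(U^\star)$, with $\zeta$ supported on the target's rows. It has at most $3r$ variables. Its homogeneous parts of degrees one, two and three have coefficient norms of orders $\sqrt{v^\star}$, $\eta^2g(U^\star)$ and $\eta^3$.

Fix $c'>0$. By equivalence of norms on this finite-dimensional space of polynomials, some $\zeta$ with $\|\zeta\|_F\le c'$ makes its modulus at least a constant times the sum of these three quantities. The Kullback–Leibler divergence between the two data laws is $O(c'^2)$. Choose $c'$ so that their total variation distance is at most $(1-2\alpha)/2$. Under $U^\star$, the interval then contains both target values with probability at least $(1-2\alpha)/2$. ∎

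### E.2 Proof of Theorem 4

Let $\lambda_a(y)=\frac12e^{-|y-a|}$, and define the sub-probability densities
$$
f_+=\tfrac14(\lambda_0+\lambda_2+\lambda_4),\qquad f_-=\tfrac14\lambda_{-2}.
$$
They have masses $3/4$ and $1/4$, and are symmetric about $2$ and $-2$ respectively. Their average has mass $1/2$ and is symmetric about $1$.

Both ratios $f_\pm/f_\mp$ are at most $e^2+e^4+e^6<499$. With $\nu=1/500$, the functions
$$
\tilde f_\pm=\frac{(1-\nu)f_\pm-\nu f_\mp}{1-2\nu}
$$
are therefore nonnegative, and their masses are less than one. They satisfy
$$
(1-\nu)\tilde f_\pm+\nu\tilde f_\mp=f_\pm,\qquad\tilde f_++\tilde f_-=f_++f_- .
$$

Take a 3-XOR instance with flip probability $\nu$. For each sampled triple with label $\pm1$, draw $Y_e$ from $\tilde f_\pm$, and discard the triple with the remaining probability. This can be done by rejection sampling.

*Under the null,* the result is a completion instance with $U^\star=\mathbf 1$ and $p_e=p/2$. The noise is i.i.d., each term being a Laplace variable plus a uniform element of $\{\pm1,\pm3\}$.

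*Under the alternative,* given $x$, it is an instance with $U^\star=2^{1/3}x$ and $p_e=p(2+x^e)/4$. The noise is independent and symmetric.

In both cases the noise variances are at least $2$, and $\mathbb P(|E_e|>u)\le\min(1,e^{3-u})\le2e^{-u/5}$. All these instances are thus $13$-regular with $\sigma=5$.

Under the alternative, $I$ meets $\{-2,2\}$ with probability at least $1-\alpha-o(1)$. By Conjecture 1, the same is true under the null. There $I$ also contains $1$ with probability at least $1-\alpha-o(1)$. When both events occur, $|I|\ge1$. ∎
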